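# Tight Capacity Bounds for Fast Lorentz Networks with Few Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent Lorentz networks owe their speed to a layer that reduces to a matrix product, an activation and one square root. Since the square root is already non-linear, one may ask how many activations can be dropped. We answer this up to constant factors for feedforward stacks of such layers with unrestricted real weights. Let the depth $L$ and the width $W$ exceed an absolute constant, and allow $U$ ReLU units in total. We prove that the network embeds all trees with distortion $1+\varepsilon$, from worst-case input features, up to size $\Theta(L\min(W,L+U)^2)$. A constant factor beyond this size, it can be forced to the distortion of an equilateral embedding. Thus $W$ activations retain a constant fraction of the capacity of all $LW$. With no activations, a binary tree of depth $h$ needs $\Theta(2^{h/3})$ layers in the worst case, at unrestricted width, whereas two layers suffice with the slower distance scaling of Poincaré networks. For activation-free networks of unrestricted width and fixed input dimension $D$, we also obtain VC dimension $\Theta(L^4)$ and Lipschitz approximation rate $\Theta(L^{-4/D})$. The results concern representation, not training.

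## 1. Introduction

Hyperbolic space holds every finite tree with almost no distortion (Sarkar, 2011), which makes it an attractive target for learned representations (Nickel & Kiela, 2017). Producing such representations from data requires hyperbolic layers. These were first developed in the Poincaré model (Ganea et al., 2018; Shimizu et al., 2021), and later in the cheaper Lorentz model (Chen et al., 2022; Bdeir et al., 2024).

Van der Klis et al. (2026) combine the two lines in their Fast and Geometrically Grounded (FGG) layer. It measures distances to hyperplanes, but scales them so that the input-dependent hyperbolic functions cancel. They show that its outputs can leave the origin at a rate linear in the number of updates. They also ask whether an inherently non-linear layer needs an activation function, and keep one on empirical grounds (van Spengler et al., 2023). This leaves open what the cancellation costs, and how much more of the non-linearity could be removed.

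The closest theory does not settle these questions. Kratsios et al. (2023) embed $N$-node trees with ReLU hyperbolic networks of $\widetilde O(N^2)$ parameters. Yun et al. (2019) give tight memorization bounds for shallow Euclidean networks. Ganev et al. (2021) study radial networks, which compute one norm per layer. They prove a lossless width reduction, and approximate Lipschitz functions to error $\varepsilon$ with $O(\varepsilon^{-D})$ layers.

We determine the trade-off between depth, width and activations for fast Lorentz layers. Our contributions are as follows:

1. **A bottleneck.** A network with $28L\min(W,L+U)^2<2^h$ cannot embed the binary tree of depth $h$ with distortion below $2h$ from worst-case features. This holds for all weights and all standard activations.
2. **A matching construction.** FGG networks with ReLU attain this threshold up to a constant factor, with distortion $1+\varepsilon$. They need only $\Theta(N^{1/3})$ square roots and activations for $N$ nodes, while Euclidean networks need $\Omega(N^{1/2})$ activations.
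3. **Activation-free networks.** We find their VC dimension and, in fixed dimension, their Lipschitz approximation rate, with no logarithmic gaps.
4. **The price of the cancellation.** Without it, two activation-free layers of width $N+2$ embed every $N$-node tree with distortion $1+\varepsilon$.

## 2. Preliminaries

We fix curvature $-1$ and identify a point of the Lorentz model $\mathbb L^n$ with its spatial part $z\in\mathbb R^n$. Its time coordinate and the distance are given by
$$\tau(z)=\sqrt{1+|z|^2},\qquad \cosh d(y,z)=\tau(y)\tau(z)-y\cdot z .$$

A **fast layer** computes
$$z\mapsto Az+a\,\tau(z)$$
and then applies an activation $\sigma$ to some of the coordinates, called *activated units*. With arbitrary $(A,a)$, this is the layer of Chen et al. (2022) in the form analysed by van der Klis et al. (2026). It is an **FGG layer** if every row is spacelike, that is, $|a_i|<|A_i|$. These are exactly the rows that the FGG parametrization produces.

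An **$(L,W,U)$-network** is a composition of at most $L$ fast layers, each of output dimension at most $W$, with at most $U$ activated units in total. Its input dimension is $D$. It has no normalization layers or residual connections. Our lower bounds hold for all fast layers, and our constructions use only FGG layers, except in Section 5.3. We write
$$\operatorname{cap}(L,W,U)=L\min(W,L+U)^2 .$$
An activation is *tame* if it is definable in an o-minimal expansion of the real field. Examples are ReLU, tanh and GELU.

*Features* for a tree $\mathcal T$ are distinct points $x_u\in\mathbb L^D$, one for each node. A network $F$ has *distortion* at most $\Delta$ if, for some $s>0$ and all nodes $u,v$,
$$s\,d_{\mathcal T}(u,v)\le d(F(x_u),F(x_v))\le \Delta s\,d_{\mathcal T}(u,v).$$
We write $\mathcal T_h$ for the complete binary tree of depth $h\ge2$. Constants are absolute unless a dependence is indicated.

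## 3. Bottleneck in Fast Lorentz Layers

A fast layer recomputes a single number, the time coordinate. Apart from activated units, all its outputs are linear combinations of that number and quantities already available. Extra width therefore soon becomes redundant.

We first make this precise by adapting the compression argument of Ganev et al. (2021). We then deduce a lower bound for worst-case features. Finally, we show that a weaker bound holds for all features.

**Proposition 3.1.** *Let $F$ be a network with layer dimensions $n_\ell$ and $u_\ell$ activated units in layer $\ell$, for any $\sigma$. Then $F=J\widetilde F$, where $J$ is a linear isometry and $\widetilde F$ is a fast network with the same $u_\ell$ and dimensions*
$$m_\ell=\min(n_\ell,\;D+\ell+u_1+\dots+u_\ell).$$

*Proof.* See Appendix A.1.

Since $J$ preserves hyperbolic distances, only $\widetilde F$ matters for an embedding. To turn its parameter count into a distortion bound, we place distant nodes at adjacent features. The use of close pairs comes from Sontag (1997).

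**Theorem 3.2.** *Let $\sigma$ be tame and $D\ge1$.*

*(a) If $28\operatorname{cap}(L,W,U)<2^h$, there are features for $\mathcal T_h$ on which every $(L,W,U)$-network has distortion at least $2h$.*

*(b) If $12(U+2)^2<2^h$, the same conclusion holds for Euclidean networks with affine layers and $U$ activated units, of any depth and width, whose output is read as a point of the Lorentz model.*

*Proof.* See Appendix A.2.

Distortion $2h$ is what one gets by making all nodes equidistant. It requires no knowledge of the tree, so the theorem cannot be strengthened in this respect.

**Proposition 3.3.** *For any features for $\mathcal T_h$ and any $\varepsilon>0$, one activation-free FGG layer of width two has distortion at most $2h+\varepsilon$.*

*Proof.* See Appendix A.3.

The features in Theorem 3.2 are adversarial. Without activations, however, exponential depth is needed on every point set for almost every assignment of nodes to points.

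**Proposition 3.4.** *For each $D$ there is $c_D>0$ such that the following holds for large $h$. Let $X\subset\mathbb L^D$ have $N=|\mathcal T_h|$ points, and suppose $L^2\min(W,L)^2\le c_DN\ln N$. For all but a $2^{-N}$ fraction of the bijections $\mathcal T_h\to X$, every $(L,W,0)$-network has distortion greater than $h/2$.*

*Proof.* See Appendix A.4.

None of these obstructions depends on the number of gradient updates.

## 4. Methodology

The time coordinate is a single number, but it can evaluate any quadratic form of the hidden state. On two one-hot vectors of length $K$, such a form reads one entry of an arbitrary $K\times K$ matrix. The same two vectors can be reused in every layer. So $O(K)$ activations, paid for once, give access to $K^2$ new numbers per layer.

### 4.1. Deriving the Construction

We need (1) arithmetic operations built from FGG layers, (2) the two one-hot vectors, and (3) a way to combine the entries read in successive layers.

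#### Step 1: Arithmetic from the Time Coordinate

We describe networks as programs on $n$ real registers, in the manner of Kidger & Lyons (2020). There are four types of instruction:

- (i) apply an affine map to the registers;
- (ii) overwrite one register by a polynomial of degree at most two in all registers;
- (iii) apply ReLU to one register;
- (iv) apply ReLU to $r$ registers at once.

**Lemma 4.1.** *Each instruction of type (i)–(iii) is a locally uniform limit of activation-free FGG networks of depth $O(1)$ and width $n+O(1)$. An instruction of type (iv) is one FGG layer with $r$ ReLU units.*

*Proof.* See Appendix A.5.

Locally uniform limits of continuous maps are preserved by composition, so whole programs can be approximated in this way.

#### Step 2: Locating the Input

Take $K^2R$ distinct real numbers, with gaps at least $\gamma$. Split them into $K$ consecutive groups, and each group into $K$ consecutive blocks of $R$ points. Let $\alpha_{ij}$ be the first point of block $j$ in group $i$. The function
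$$\operatorname{st}_\gamma(s)=\gamma^{-1}\big(\operatorname{ReLU}(s+\gamma)-\operatorname{ReLU}(s)\big)$$
equals $1$ for $s\ge0$ and $0$ for $s\le-\gamma$.

Suppose the input $\xi$ lies in block $j$ of group $i$. The numbers $\operatorname{st}_\gamma(\xi-\alpha_{i'1})$ indicate whether $i'\le i$. Their successive differences form the one-hot vector $e_i\in\mathbb R^K$. The thresholds $(\alpha_{i1},\dots,\alpha_{iK})$ are a linear function of $e_i$, so a second round of comparisons gives $e_j$. Two-stage selection of this kind goes back to Huang (2003) and Yun et al. (2019).

#### Step 3: Computing the Output

On each block, interpolate the desired values by a polynomial of degree less than $R$. Let $C_k$ be the matrix whose $(i,j)$ entry is the coefficient of $\xi^k$ for block $(i,j)$. Starting from $y=0$, run Horner's rule:
$$y\leftarrow \xi y+e_i^\top C_k\,e_j,\qquad k=R-1,\dots,0. \tag{1}$$
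Each update is one instruction of type (ii). As in Paterson & Stockmeyer (1973), multiplication by stored coefficients costs nothing. Steps 2 and 3 prove the following, after adding dummy points if necessary.

**Proposition 4.2.** *Any real function on at most $K^2R$ real numbers is computed by a program with $O(K)$ registers, $O(R)$ instructions of types (i) and (ii), and two instructions of type (iv) with $2K$ ReLUs each.*

### 4.2. Matching the Lower Bound

**Theorem 4.3.** *There are constants $c,C_0>0$ with the following property. Let $L,W\ge C_0$, $U\ge0$ and $\varepsilon>0$. For every tree with at most $c\operatorname{cap}(L,W,U)$ nodes and all features in any dimension, some FGG $(L,W,U)$-network with ReLU activations embeds the tree in $\mathbb L^2$ with distortion at most $1+\varepsilon$.*

*Proof.* See Appendix A.6.

Theorems 3.2 and 4.3 have two immediate consequences.

First, $\operatorname{cap}(L,W,W)=\operatorname{cap}(L,W,LW)=LW^2$. All but a $1/L$ fraction of the activations can therefore be removed at a constant-factor loss of capacity. This is the limit, since keeping a constant fraction of $LW^2$ requires $L+U=\Omega(W)$. A Euclidean network with $W$ activated units has capacity $O(W^2)$ at every depth.

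Second, at unrestricted width, the least $L+U$ that embeds $\mathcal T_h$ from all features with distortion $1+\varepsilon<2$ is $\Theta(2^{h/3})$. This order is attained with $U=0$.

## 5. Analysis

### 5.1. Activation-Free Networks

We next consider networks with one output coordinate and no activations. The proofs combine Proposition 4.2 with bit extraction (Bartlett et al., 1998) and sign counting (Goldberg & Jerrum, 1995).

**Theorem 5.1.** *Let $L,W\ge C_0$ for a large enough constant $C_0$, and let $W\ge D$. The signs of FGG $(L,W,0)$-networks have VC dimension*
$$\Theta\big(L^2\min(W,D+L)^2\big).$$

*Proof.* See Appendix A.7.

**Theorem 5.2.** *Fix $D$, and let $L,W$ exceed a constant depending on $D$. Consider the functions $[0,1]^D\to[-1,1]$ that are $1$-Lipschitz in the maximum norm. Their worst-case uniform approximation error by FGG $(L,W,0)$-networks is*
$$\Theta_D\big((L\min(W,L))^{-2/D}\big).$$

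*Proof.* See Appendix A.8.

So activation-free FGG networks are universal, but only through depth. At unrestricted width, error $\varepsilon$ takes $\Theta_D(\varepsilon^{-D/4})$ layers.

### 5.2. An Explicit Hard Function

The preceding bounds come from counting. The next one concerns a single simple function, on which a whole layer is worth only a constant number of neurons.

**Theorem 5.3.** *Let $f(x)=\sum_{i=1}^D\big||x_i|-1\big|$. Every ReLU $(L,W,U)$-network $F$ with $\sup_{[-2,2]^D}|F-f|<1/2$ has $L+U>D/6$. Conversely, FGG networks of width $O(D)$ approximate $f$ arbitrarily well on this cube, either with $L=O(D)$ and $U=0$, or with $L=O(1)$ and $U=2D$.*

*Proof.* See Appendix A.9.

### 5.3. The Price of the Cancellation

Van der Klis et al. (2026) compare two ways of scaling a distance to a hyperplane by a gain $g>0$. Let $\ell(x)=A_i\cdot x+a_i\tau(x)$ with $|A_i|^2-a_i^2=1$. The two resulting output coordinates are
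$$g\,\ell(x)\qquad\text{and}\qquad \sinh\big(g\operatorname{arcsinh}\ell(x)\big). \tag{2}$$
The first is the FGG rule, and the second is that of Shimizu et al. (2021). The two scalings agree in the flat limit. At fixed curvature they differ greatly in expressivity.

**Proposition 5.4.** *With the second rule in (2), two activation-free layers with $N+2$ hidden units realize any map from $N$ points of $\mathbb L^D$ to $\mathbb L^2$. In particular, they embed every $N$-node tree from any features with distortion at most $1+\varepsilon$.*

*Proof.* See Appendix A.10.

With the first rule, the same task takes $\Theta(N^{1/3})$ layers in the worst case, at unrestricted width.

## 6. Conclusion

We determined the worst-case embedding capacity of fast Lorentz networks as $\Theta(L\min(W,L+U)^2)$. The time coordinate creates just one new feature per layer, but it can combine existing features through an arbitrary quadratic form. As a result, activations increase this capacity by more than a constant only when the width exceeds the depth, and about one layer's worth of them is then enough.

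Our constructions use large and precisely tuned weights, and we do not show that gradient descent finds them. Whether sparsely activated FGG networks train well remains open, as does the effect of normalization layers.

## Impact Statement

This work is theoretical, and we foresee no direct societal risk.

## A. Proofs

We use four published results.

**(F1)** Let $S\subset\mathbb R^p\times\mathbb R$ be definable in an o-minimal structure. Its fibres $S_\theta\subset\mathbb R$ have a bounded number of connected components (van den Dries, 1998). On any $M$-point set they have at most $M^{p+o(1)}$ distinct traces (Aschenbrenner et al., 2016).

**(F2)** For $m\ge p$, any $m$ polynomials of degree at most $\delta$ in $p$ variables take at most $(8e\delta m/p)^p$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Goldberg & Jerrum, 1995).

**(F3)** A system of $n+m$ polynomial equations on $\mathbb C^n\times\mathbb C^m$, of bidegrees at most $(b_i,b_i')$, has no more isolated solutions than the coefficient of $\alpha^n\beta^m$ in $\prod_i(b_i\alpha+b_i'\beta)$ (Morgan & Sommese, 1987).

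**(F4)** For every $\varepsilon>0$, every finite tree embeds in $\mathbb L^2$ with distortion at most $1+\varepsilon$ (Sarkar, 2011).

### A.1. Proof of Proposition 3.1

We may permute coordinates so that the activated units come first. Let $z_\ell$ be the output of layer $\ell$. Suppose $z_{\ell-1}=J_{\ell-1}\tilde z_{\ell-1}$, where $J_{\ell-1}$ has $m_{\ell-1}$ orthonormal columns. This holds initially with $m_0=D$ and $J_0=I$.

Then $\tau(z_{\ell-1})=\tau(\tilde z_{\ell-1})$. The next pre-activation is therefore $M(\tilde z_{\ell-1},\tau(\tilde z_{\ell-1}))$ for a matrix $M$ with $m_{\ell-1}+1$ columns. Split $M$ into its activated rows $M'$ and the remaining rows $M''$. We have
$$\operatorname{rank}M''\le\min(n_\ell-u_\ell,\;m_{\ell-1}+1)\le m_\ell-u_\ell .$$
Choose $Q$ with $m_\ell-u_\ell$ orthonormal columns whose span contains the range of $M''$, taking $Q=I$ if $m_\ell=n_\ell$. The layer with rows $M'$ and $Q^\top M''$ continues the induction, with $J_\ell=\operatorname{diag}(I,Q)$. ∎

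### A.2. Proof of Theorem 3.2

Put $n=2^{h-2}$. In the left subtree of the root, let $p_1,\dots,p_n$ be the parents of leaves, and let $c_i$ be a child of $p_i$. Choose distinct leaves $r_1,\dots,r_n$ in the right subtree. Then $d_{\mathcal T}(p_i,c_i)=1$ and $d_{\mathcal T}(c_i,r_i)=2h$.

All features will lie on the first coordinate axis, so we may take $D=1$. Given integers $1\le k_1<\dots<k_n\le M$, place $p_i,c_i,r_i$ at $3k_i-1,\,3k_i,\,3k_i+1$. Place the other nodes at distinct negative integers.

Suppose that, for every $M$ and every such choice, some network has distortion less than $2h$. By Proposition 3.1, we may take it from one of finitely many architectures with at most $P$ weights, where
$$P=LW'(W'+1)\le6\operatorname{cap}(L,W,U),\qquad W'=\min(W,1+L+U).$$
For each architecture, consider the definable family
$$S_{\theta,\beta}=\{t\in\mathbb R:\cosh d(F_\theta(t),F_\theta(t+1))\ge\beta\},$$
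which has at most $P+1$ parameters. If the embedding has scale $s$, put $\beta=\cosh(2hs)$. Then
$$3k_i\in S_{\theta,\beta}\quad\text{and}\quad 3k_i-1\notin S_{\theta,\beta}\qquad(i=1,\dots,n).$$

Distinct integers $k$ with these two properties have $3k$ in distinct components of $S_{\theta,\beta}$. By (F1), there are at most $b$ of them, with $b$ independent of $M$. Each trace on $\{1,\dots,3M\}$ therefore accounts for at most $2^b$ choices of $\{k_i\}$. Hence
$$\binom Mn\le 2^bM^{P+1+o(1)} .$$
Letting $M\to\infty$ gives $2^{h-2}\le P+1\le7\operatorname{cap}(L,W,U)$. This proves (a).

For (b), let $g_1,\dots,g_U$ be the activated units in evaluation order. The argument of $g_j$ is affine in $t,g_1,\dots,g_{j-1}$, which accounts for $U(U+3)/2$ parameters in total. The output is $B(1,t,g_1,\dots,g_U)$ for some matrix $B$. Distances depend only on $B^\top B$, so we may take $B$ square. Thus $P\le2(U+2)^2$, and the same argument gives $2^{h-2}\le3(U+2)^2$. ∎

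### A.3. Proof of Proposition 3.3

For $x\ne x'$, the vectors $(x,\tau(x))$ and $(x',\tau(x'))$ are linearly independent. Spacelike rows form a non-empty open set. A generic pair of them therefore maps the features to pairwise linearly independent vectors of $\mathbb R^2$.

Multiply both rows by $\Lambda$. For two of these vectors $y,z$,
$$\cosh d(\Lambda y,\Lambda z)=\Lambda^2(|y||z|-y\cdot z)+O(1).$$
All distances are thus $2\ln\Lambda+O(1)$, and the distortion tends to $2h$ as $\Lambda\to\infty$. ∎

### A.4. Proof of Proposition 3.4

By Proposition 3.1, and by padding with zero coordinates and identity layers, the $(L,W,0)$-networks are represented in one architecture. It has depth $L$ and hidden width $\min(W,D+L)$. For fixed inputs, call either of the conditions $F(x)>0$ (for scalar output) and $\cosh d(F(x),F(x'))\le\beta$ a *test*.

**Lemma A.1.** *Let an activation-free architecture have depth $L$ and $P$ weights, and put $p=P+1$. As the weights and $\beta$ vary, $n$ tests have at most $(2^{CL}\max(1,n/p))^p$ outcome vectors.*

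*Proof.* Give each parameter degree one. Treat $t_\ell=\tau(z_\ell)$, for $\ell\ge1$, as a variable of degree $\ell$. By induction, $z_\ell$ is a polynomial of degree at most $\ell$ in the parameters and the earlier time coordinates. Substituting $t_\ell^2=1+|z_\ell|^2$ therefore never increases degrees.

A test is decided by the sign of a polynomial of degree at most $2L$ that involves at most $2L$ such variables. Let $t$ be the last of them, with $t^2=q$, and reduce the polynomial to $g_0+g_1t$. Since $t>0$, its sign is determined by the signs of
$$g_0,\qquad g_1,\qquad g_0^2-g_1^2q .$$
This eliminates $t$, triples the number of polynomials and at most doubles their degree. In the end, each test is decided by at most $9^L$ polynomials in the parameters, of degree at most $2L4^L$. Apply (F2), adding dummy polynomials if there are fewer than $p$. ∎

Here $P=O_D(L\min(W,L)^2)$. For a network $F$ and a threshold $\beta$, join $x,x'\in X$ when $\cosh d(F(x),F(x'))\le\beta$. By Lemma A.1, the logarithm of the number of resulting graphs is
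$$O(P(L+\ln N))=O_D(c_DN\ln N+\ln^4N),$$
where the second term covers the case $L<\ln N$. For small $c_D$ and large $h$, there are thus at most $N^{N/4}$ graphs.

Suppose a bijection is embedded with distortion at most $h/2$ and scale $s$. Take $\beta=\cosh(sh/2)$. The graph then contains all tree edges, and joins only nodes at tree distance at most $h/2$. Its maximum degree is at most $3\cdot2^{h/2}\le3\sqrt N$.

A graph with this degree bound contains at most $N(3\sqrt N)^N$ labelled copies of $\mathcal T_h$: choose the root, then each node among the neighbours of its parent. As $N!\ge(N/e)^N$, the fraction of such bijections is at most $N(3eN^{-1/4})^N$. This is below $2^{-N}$ for large $h$. ∎

### A.5. Proof of Lemma 4.1

A linear map without zero rows is an FGG layer, so every linear map is a limit of FGG layers. The claim for type (iv) follows by taking $A=I$ and $a=0$.

For invertible $B$, the map $z\mapsto(z,\tau(Bz))$ is exactly a composition of three FGG layers:
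$$z\mapsto y=Bz,\qquad y\mapsto(y,\;2y_1+\tau(y)),\qquad (y,s)\mapsto(B^{-1}y,\;s-2y_1).$$
We now take three locally uniform limits as $\delta\to0$.

* With $B=\delta I$, the appended coordinate tends to $1$. A further linear layer gives every affine map, which is type (i).
* With $B=\operatorname{diag}(\delta^{-1},1,\dots,1)$, we have $\delta\,\tau(Bz)\to|z_1|$. Since $\operatorname{ReLU}(s)=(s+|s|)/2$, this gives type (iii).
* For any invertible $B$, we have $2\delta^{-2}(\tau(\delta Bz)-1)\to|Bz|^2$. So we can append any positive definite form and, by another limit, any positive semidefinite form. Every quadratic form is a difference of two of these, which gives type (ii).

The set of limits of networks of given depth and width is closed, so the nested limits cost nothing further. ∎

### A.6. Proof of Theorem 4.3

By (F4), choose target points with distortion at most $1+\varepsilon/2$. The first layer projects the features onto a line on which they remain distinct. For a small constant $c_1$, put
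$$K=\lfloor c_1\min(W,L+U)\rfloor,\qquad R=\lfloor c_1L\rfloor .$$
For large $C_0$, we have $K^2R\ge c_1^3\operatorname{cap}(L,W,U)/8$. Apply Proposition 4.2 to each of the two target coordinates. This uses $8K$ ReLUs.

If $U\ge L$, then $8K\le16c_1U\le U$, and we use activated units. If $U<L$, then $K\le2c_1L$, and we replace them by $8K$ instructions of type (iii).

In both cases, Lemma 4.1 gives depth $O(c_1L)+O(1)\le L$ and width $O(c_1W)+O(1)\le W$, once $c_1$ is small and $C_0$ is large. The outputs can be brought arbitrarily close to the targets, so the distortion can be made at most $1+\varepsilon$. ∎

### A.7. Proof of Theorem 5.1

We use two routines, each with $O(1)$ registers.

*Extracting bits.* If $s\in[0,2^r)$ has fractional part at most $3/4$, the leading bit of $\lfloor s\rfloor$ is $\operatorname{st}_{1/4}(s-2^{r-1})$. Subtracting its contribution and repeating produces all $r$ bits, one after another, in $O(r)$ instructions.

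*Reading a digit.* Given an integer with $R$ base-four digits and an index $q$, extract the digits in turn. Multiply digit $q'$ by $\operatorname{ReLU}(1-|q-q'|)$ and accumulate. This returns digit $q$ in $O(R)$ instructions.

**Lemma A.2.** *For any $n,K\ge1$, every table $\{0,\dots,n-1\}\to\{0,1,2,3\}$ is evaluated by a program with $O(K)$ registers and $O(n^{1/4}+n^{1/2}/K)$ instructions of types (i)–(iii).*

*Proof.* By decreasing $K$, we may assume $K\le\lceil n^{1/4}\rceil$. Let $R\ge1$ be the least power of two with $K^2R^2\ge n$. Pack the table into at most $K^2R$ integers $w_p$, each with $R$ base-four digits.

Write the input as $pR+q$ by extracting its bits. Compute $w_p$ by Proposition 4.2, applying the ReLUs one at a time, and read digit $q$. The total cost is $O(\log n+K+R)$. ∎

*Upper bound.* Put $W'=\min(W,D+L)\ge D$. By Proposition 3.1, it suffices to consider one architecture with $p=O(LW'^2)$ parameters. If it shatters $n\ge p$ points, Lemma A.1 gives $n/p\le CL+\log_2(n/p)$. Hence $n=O(pL)$.

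*Lower bound.* Apply Lemma A.2 with $K$ a small multiple of $W$, and subtract $1/2$ from the output. By Lemma 4.1, this shatters $\Omega(L^2\min(W,L)^2)$ integer points on a coordinate axis. That suffices when $D$ is bounded.

For large $D$, take $K=\lfloor c_1D\rfloor$ and $R=\lfloor c_1L\rfloor$ with $c_1$ small. Consider the $K^2R^2$ inputs $(e_i,e_j,k,q,0,\dots,0)$, where $e_i,e_j\in\mathbb R^K$ and $0\le k,q<R$. Pack their labels into integers $w_{ijk}$ with $R$ digits. Recursion (1) with $\xi=k$ computes $w_{ijk}$, and we then read digit $q$. This shatters $\Omega(L^2D^2)$ points.

Finally, $\max(\min(W,L),D)\ge W'/2$, so one of the two bounds is $\Omega(L^2W'^2)$. ∎

### A.8. Proof of Theorem 5.2

*Lower bound.* Any assignment of values $\pm1/(2n)$ to the grid $\{0,1/n,\dots,1\}^D$ extends to a function in the class. Worst-case error below $1/(2n)$ therefore implies that the grid is shattered. By Theorem 5.1, this requires $n^D=O_D(L^2\min(W,L)^2)$.

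*Upper bound.* We follow the coding approach of Yarotsky (2018). Extend $f$ to $[0,2]^D$ by clamping coordinates, and let $n=2^r$. For an integer vector $\mathbf k\in[0,2n)^D$ and $0\le j\le r$, define
$$\mathbf k_j=\lfloor\mathbf k/2^{r-j}\rfloor,\qquad g_j=\lfloor2^jf(\mathbf k_j/2^j)\rfloor,\qquad g_{-1}=0 .$$
By the Lipschitz and range conditions, $g_j-2g_{j-1}\in\{-1,0,1,2\}$. This difference depends only on $\mathbf k_j$, so it is a table with $2^{(j+1)D}$ entries. The table index is obtained by extracting bits.

Summing the costs in Lemma A.2 over $j$, we compute $G(\mathbf k)=g_r/n$ in $O_D(n^{D/4}+n^{D/2}/K)$ instructions. It satisfies $|G(\mathbf k)-f(\mathbf k/n)|\le1/n$.

To handle inputs off the grid, let $\phi(s)$ be $\tfrac32-4\operatorname{dist}(s-\tfrac38,\mathbb Z)$, clipped to $[0,1]$. Then $\phi(s)+\phi(s+\tfrac12)=1$, and $\phi$ vanishes when the fractional part of $s$ is at least $3/4$.

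On $[0,n+1]$, computing $\phi$ takes $O(r+1)$ instructions. Start from $y=s+5/8$ and apply $y\mapsto|y-2^j|$ for $j=r+1,\dots,0$. This preserves the distance to $\mathbb Z$ and ends in $[0,1]$, where that distance is $\tfrac12-|y-\tfrac12|$.

The program outputs
$$\sum_{\omega\in\{0,1/2\}^D}G(\lfloor nx+\omega\rfloor)\prod_{i=1}^D\phi(nx_i+\omega_i).$$
Bit extraction returns the correct floor whenever the corresponding product is non-zero. The products are non-negative and sum to one, and $\lfloor nx+\omega\rfloor/n$ is within $1/n$ of $x$. The program therefore has error at most $2/n$, and Lemma 4.1 gives a network with error at most $3/n$.

Take $K$ a small multiple of $W$. Take $n$ the largest power of two with $n^D\le c_D'L^2\min(W,L)^2$, for a small $c_D'>0$. The network then fits within depth $L$ and width $W$. ∎

### A.9. Proof of Theorem 5.3

Replace each ReLU by $(s+\sqrt{s^2+\delta})/2$, with $\delta>0$ so small that the error stays below $1/2$. The network now evaluates $m\le L+U$ positive square roots $t_1,\dots,t_m$. They satisfy
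$$G_j(x,t):=t_j^2-q_j(x,t_1,\dots,t_{j-1})=0,\qquad \deg q_j\le2,$$
and $F$ is a linear form in $(x,t)$. By Sard's theorem, adding a small generic linear function of $x$ makes all critical points of $F$ non-degenerate and keeps the error below $1/2$.

Consider the $2^D$ cubes of side two centred at the points of $\{\pm1\}^D$. We have $f=0$ at each centre and $f\ge1$ on each boundary. So $F$ has a local minimum in the interior of each cube.

The gradients $\nabla G_j$ are linearly independent, since their $t$-components form a triangular matrix with diagonal entries $2t_j$. Each non-degenerate critical point thus gives a non-singular solution of the Lagrange system
$$G_j=0\quad(j\le m),\qquad \nabla F=\sum_j\lambda_j\nabla G_j ,$$
with gradients taken in $(x,t)$. In the variables $((x,t),\lambda)$, there are $m$ equations of bidegree $(2,0)$ and $D+m$ equations of bidegree at most $(1,1)$. Counting solutions with (F3), as in Nie & Ranestad (2009), gives
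$$2^D\le2^m\binom{D+m}{m}\le\big(2e(1+D/m)\big)^m .$$
The right side increases with $m$, and at $m=D/6$ it equals $(14e)^{D/6}<2^D$. Hence $m>D/6$.

For the converse, the identity $|s|=2\operatorname{ReLU}(s)-s$ computes $f$ with two rounds of $D$ ReLUs. Apply Lemma 4.1, using instructions of type (iii) or of type (iv). ∎

### A.10. Proof of Proposition 5.4

For a unit vector $u$ and large $b$, the function $\ell(x)=\cosh b\,(u\cdot x)+\sinh b\,\tau(x)$ is positive at all the inputs $x_1,\dots,x_N$. After a generic perturbation and normalization of this row, the numbers $\alpha_j=\operatorname{arcsinh}\ell(x_j)$ are positive and distinct.

Use this hyperplane for $N$ hidden units, with gains $G,G+1,\dots,G+N-1$. As $G\to\infty$, their values at the inputs are
$$\sinh((G+i)\alpha_j)=\tfrac12e^{G\alpha_j}\big(e^{i\alpha_j}+o(1)\big).$$
The Vandermonde matrix $(e^{i\alpha_j})$ is invertible. For large $G$, the matrix of hidden values is therefore invertible, and its inverse tends to zero. Each target coordinate is then a linear combination of the hidden units, with a coefficient vector $c$ satisfying $|c|<1$.

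Add two identical hidden units, and choose $\mu$ with $|c|^2+2\mu^2=1$. The output unit with gain one, spatial row $(c,\mu,-\mu)$ and time coefficient zero computes exactly this combination. Doing so for both coordinates realizes the prescribed map, and (F4) gives the claim for trees. ∎
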